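# On the optimality of the scaling of polar codes under successive cancellation: regular transforms and arbitrary wirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how far the rate-dependent scaling of polar codes can be improved by changing the transform. Let $W$ be a BMS channel with $0<I(W)<1$, fix a rate $0<R<I(W)$, and let the block-length be $2^n$. Hassani and Urbanke showed that for polar codes under successive cancellation decoding, $\log(-\log \mathbb P_e^{\rm SC})=\frac n2+\frac{\sqrt n}{2}Q^{-1}\big(\frac R{I(W)}\big)+o(\sqrt n)$. We prove two converses for this decoder. Neither assumes any recursive structure.

The first concerns linear transforms whose synthetic channels are all described by regular matroids. These include every transform whose synthetic channels all have cycle-free binary decoding graphs. For them we show that $\log(-\log \mathbb P_e^{\rm SC})\le \frac n2+30\sqrt{n\ln(1/R)}+O(1)$. The first term is optimal, and the order $\sqrt n$ of the second is optimal for $R<I(W)/2$.

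The second concerns arbitrary networks of $2\times2$ polar transforms applied to pairs of independent channels. For them we show that $\log(-\log \mathbb P_e^{\rm SC})\le\frac n2+\frac{\sqrt n}{2}Q^{-1}\big(\frac R{I(W)}\big)+O(\log n)$. As a result, no such rewiring of a polar code increases $-\log\mathbb P_e^{\rm SC}$ by more than a factor polylogarithmic in the block-length.

## I. Introduction

Arıkan's polar codes [1] reach the capacity $I(W)$ of any binary memoryless symmetric (BMS) channel $W$ under successive cancellation (SC) decoding. The construction makes sense for any invertible binary $N\times N$ matrix $G$, which we call a *transform*. A uniform vector $u$ is mapped to $x=uG$ and sent over $N$ copies of $W$. The $i$-th synthetic channel $W^{(i)}$ has input $u_i$ and output $(y_1^N,u_1^{i-1})$. A code of rate $R$ uses a set $\mathcal I$ of at least $RN$ indices for information, and the other $u_i$ are known to the receiver.

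Throughout, $0<I(W)<1$ and $\log$ is to base 2. We put $n=\log N$, which need not be an integer. We use the parameters
$$Z(W)=\sum_y\sqrt{W(y|0)W(y|1)},\qquad T(W)=\tfrac12\sum_y|W(y|0)-W(y|1)|.$$
They satisfy ([1])
$$1-Z(W)\le I(W)\le T(W)\le\sqrt{1-Z(W)^2}.\tag{1}$$
The block error probability of the SC decoder satisfies ([1], [5, eq. (4)])
$$\tfrac14\max_{i\in\mathcal I}Z(W^{(i)})^2\le \mathbb P_e^{\rm SC}\le\sum_{i\in\mathcal I}Z(W^{(i)}).\tag{2}$$
The object of interest is therefore the distribution of $Z(W^{(i)})$ for a uniformly random index $i$.

For $G=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$, Arıkan and Telatar [2] found that the good channels have $Z(W^{(i)})$ of roughly $2^{-\sqrt N}$. Hassani and Urbanke [3] determined the next term, as did Tanaka and Mori [4]. Let $Q$ be the standard Gaussian tail function and write
$$d(n,t)=2^{\frac n2+\frac{t\sqrt n}2}.$$

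**Theorem 1** ([3]; see also [4], [5]). *For Arıkan's transform and fixed $t$, as $n\to\infty$,*
$$\mathbb P\big(Z(W^{(i)})\le2^{-d(n,t)}\big)\to I(W)Q(t),$$
$$\mathbb P\big(Z(W^{(i)})\ge1-2^{-d(n,t)}\big)\to(1-I(W))Q(t).$$

Other transforms can do better. Kronecker powers of suitable large kernels reach error probability $2^{-N^\beta}$ for any $\beta<1$ [6], at the price of a more complicated decoder. Our objective is to find out whether any improvement is possible while the synthetic channels keep a simple structure. We consider two notions of simplicity.

Let $g_1,\dots,g_N$ be the rows of $G$ and let $\mathcal C_i$ be the span of $g_{i+1},\dots,g_N$. The *partial distance* $D_i$ is the least weight in $g_i+\mathcal C_i$. Decoding $W^{(i)}$ amounts to estimating the first coordinate of a word of
$$\widehat{\mathcal C}_i=\{(u,\,ug_i+c):u\in\mathbb F_2,\ c\in\mathcal C_i\}$$
from noisy observations of the other coordinates.

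**Definition 2.** A binary code is *regular* if it has a generator matrix whose ones can be given signs so that the matrix becomes totally unimodular, i.e., so that all its minors lie in $\{0,\pm1\}$. A transform is *regular* if every $\widehat{\mathcal C}_i$ is regular.

Regular codes are closed under duality, puncturing and shortening. By Tutte's theorem, they are exactly the codes that cannot be punctured and shortened to the $[7,4]$ Hamming code or its dual [12]. Here are two families of regular transforms.

* Suppose that each $\widehat{\mathcal C}_i$ has a cycle-free Tanner graph, in which hidden binary variables are allowed. A square submatrix of the parity-check matrix then has at most one nonzero term in its determinant, so $G$ is regular. Arıkan's transform is of this kind [11].
* Start from a tree with $N$ edges and identify two vertices at a time until one vertex is left. The cycle codes of these graphs form a chain $\mathcal C_N\subset\dots\subset\mathcal C_0$. Each $\widehat{\mathcal C}_i$ is again a cycle code, and hence regular. Every connected graph occurs in such a chain, so regular transforms can be far from tree-like.

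The second notion keeps Arıkan's basic step and frees the wiring. Given two channels $W_1,W_2$, send $u_1+u_2$ over $W_1$ and $u_2$ over $W_2$. Denote the two resulting synthetic channels by $W^-$ and $W^+$.

**Definition 3.** A *network* of length $N$ starts with $N$ copies of $W$, the $j$-th having support $\{j\}$. Each step picks two current channels with disjoint supports and replaces them by $W^-$ and $W^+$. Both new channels have the union as their support. The steps are otherwise arbitrary and may depend on $W$ and $R$. The final channels are denoted by $W^{(1)},\dots,W^{(N)}$.

Nonstandard wirings are used in universal polarization [8], in polar codes with higher-order memory [9], and in stitched polar codes [10]. The last of these obtain finite-length gains by rearranging the steps.

The earlier converses that we know of concern the repeated application of a kernel. Korada, Şaşoğlu and Urbanke [6] showed that kernels of size less than 15 have exponent at most $\frac12$. Nasser [7] proved the same bound for polarizing binary operations on arbitrary alphabets. Hassani, Mori, Tanaka and Urbanke [5] found the second-order term for each fixed binary kernel. These results rely on a process driven by independent steps, and neither of our classes provides one.

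It is also known that cycle-free codes [13] and regular codes [14] have poor minimum distance. That constrains each $\mathcal C_i$, but it does not bound the weight of the coset $g_i+\mathcal C_i$.

Section II states the results. Section III first studies some auxiliary lattices and then proves the theorems. Two lemmas are proved in the appendix.

## II. Main Results

**Theorem 4.** *Let $G$ be a regular transform of length $N=2^n\ge2$. Let $t\ge0$ and $d=d(n,t)$. Then*
$$\mathbb P(D_i\ge d)\le e^{-(t/60)^2}.\tag{3}$$
*Moreover, for every BMS channel $W$ with $0<I(W)<1$:*

1. $\mathbb P\big(Z(W^{(i)})\le Z(W)^{d}\big)\le e^{-(t/60)^2}$.
2. $\mathbb P\big(Z(W^{(i)})\ge 1-\frac12T(W)^{2d}\big)\le e^{-(t/60)^2}$.
3. *Every code of rate $R>0$ obtained from $G$ satisfies*
$$\log(-\log\mathbb P_e^{\rm SC})\le\frac n2+30\sqrt{n\ln(1/R)}+\log\big(2-2\log Z(W)\big).$$

*Discussion:* A regular transform cannot improve the exponent $\frac12$ at any fixed positive rate, however far below capacity. To reach error probability $2^{-N^{1/2+\delta}}$ with a fixed $\delta>0$, its rate must tend to zero polynomially in $N$.

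For Arıkan's transform the left side of (3) tends to $Q(t)$. Thus the scale $\sqrt n$ and the Gaussian decay in (3) are both optimal. We have not tried to optimize the constant 60.

The proof attaches to each index a number $r_i\ge D_i^2/N$, which for graphs is an effective resistance. The product of the $r_i$ is 1. This alone would still allow half of the $D_i$ to be as large as $N^{0.9}$. The main work is to show that $\ln r_i$ is concentrated like a random walk of $n$ steps, although $G$ has no stages.

There is no analogue of Theorem 4 for MAP decoding. Adding later rows of $G$ to earlier ones leaves every $\widehat{\mathcal C}_i$ unchanged. By Gaussian elimination, every linear code of length $2^n$ is spanned by some rows of such a modification of Arıkan's transform.

For networks we also obtain the exact coefficient of $\sqrt n$.

**Theorem 5.** *For every BMS channel $W$ with $0<I(W)<1$ there is a constant $c$ such that the following hold for every network of length $N=2^n\ge4$ and every $t\ge-\sqrt n/2$.*

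1. $\mathbb P\big(Z(W^{(i)})\le2^{-d(n,t)}\big)\le I(W)Q(t)+c\,\dfrac{\log n}{\sqrt n}$.
2. $\mathbb P\big(Z(W^{(i)})\ge1-2^{-d(n,t)}\big)\le (1-I(W))Q(t)+c\,\dfrac{\log n}{\sqrt n}$.

**Corollary 6.** *Fix $W$ as above and $0<R<I(W)$. Every code of rate $R$ and length $2^n$ whose synthetic channels are the final channels of a network satisfies*
$$\log(-\log\mathbb P_e^{\rm SC})\le\frac n2+\frac{\sqrt n}2\,Q^{-1}\Big(\frac R{I(W)}\Big)+O(\log n).$$
*The implied constant depends only on $W$ and $R$. For integer $n$, polar codes attain this bound to within $O(\log n)$.*

*Discussion:* A network may pair channels of unequal quality or unequal support size, and it may spend more steps on some channels than on others. None of this improves either limit in Theorem 1.

The MAP bound of [3, Theorem 5] for arbitrary sets of rows has the larger coefficient $Q^{-1}(R)$. Under SC decoding, no wiring recovers any part of the difference between $Q^{-1}(R)$ and $Q^{-1}(R/I(W))$. We do not know whether $Q^{-1}(R/I(W))$ is optimal among all regular transforms.

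## III. Proof of the Main Results

### A. Analyzing closely related lattices

For a Euclidean lattice $\Lambda$, we write $\det\Lambda$ for the determinant of its Gram matrix, with $\det\{0\}=1$. A sublattice $M$ is *primitive* if $M=\Lambda\cap\operatorname{span}M$. In that case $\Lambda/M$ denotes the orthogonal projection of $\Lambda$ onto $M^\perp$, and $\det\Lambda=\det M\cdot\det(\Lambda/M)$.

Call $B\subseteq\mathbb Z^N$ a *regular lattice* if all maximal minors of a basis matrix of $B$ lie in $\{0,\pm1\}$. An *information set* of $B$ is a set $S$ of coordinates whose minor is nonzero. For $z\in\mathbb R^N$, let $P_Sz$ be the unique vector of $\operatorname{span}B$ that agrees with $z$ on $S$. Since the minor is $\pm1$,
$$P_S\,\mathbb Z^N=B.\tag{4}$$
In particular, $B$ is primitive in $\mathbb Z^N$.

**Lemma 7.** *If $G$ is regular, there are regular lattices $\mathbb Z^N=L_0\supset L_1\supset\dots\supset L_N=\{0\}$ such that $L_i$ reduces to $\mathcal C_i$ modulo 2 and*
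$$r_i:=\det(L_{i-1}/L_i)\ge D_i^2/N.$$

For graphs, this inequality is a case of Duffin's extremal length principle [15].

*Proof.* Camion's theorem states that two totally unimodular matrices with the same support differ by sign changes of rows and columns (see [12]). Apply it to systematic bases on a common information set. It shows that two regular lattices with the same reduction modulo 2 differ by sign changes of coordinates.

Suppose that $L_{i-1}$ has been constructed. Lift $\widehat{\mathcal C}_i$ to a regular lattice. Its first coordinate belongs to an information set, so it has a basis matrix of the form $\left[\begin{smallmatrix}1&v\\0&V\end{smallmatrix}\right]$. The maximal minors of $V$ and of $\left[\begin{smallmatrix}v\\V\end{smallmatrix}\right]$ are maximal minors of this matrix. Their rows therefore generate regular lifts of $\mathcal C_i$ and $\mathcal C_{i-1}$, respectively. After sign changes, the lift of $\mathcal C_{i-1}$ is $L_{i-1}$. We let $L_i$ be the corresponding lift of $\mathcal C_i$.

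Among the minimizers of $\|\cdot\|_1$ on $v+\operatorname{span}L_i$, choose $z$ with the most zero coordinates. No nonzero vector of $\operatorname{span}L_i$ vanishes on all these coordinates. Otherwise the norm would be locally affine, hence constant, in that direction, and we could move $z$ until one more coordinate vanished.

Thus $z$ vanishes on an information set $S$ of $L_i$, and $z=v-P_Sv\in v+L_i$ by (4). Its reduction modulo 2 lies in $g_i+\mathcal C_i$, so $\|z\|_1\ge D_i$. If $f$ is the projection of $v$ onto $L_i^\perp$, then
$$r_i=\|f\|_2^2\ge\|f\|_1^2/N\ge\|z\|_1^2/N\ge D_i^2/N.\qquad\blacksquare$$

We next recall the canonical filtration of Stuhler [16] and Grayson [17]. A lattice is *stable* if it has determinant 1 and all its sublattices have determinant at least 1. Every lattice has a unique chain of primitive sublattices
$$\{0\}=\Lambda_0\subset\Lambda_1\subset\dots\subset\Lambda_k=\Lambda$$
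such that $\Lambda_j/\Lambda_{j-1}$ is $e^{\nu_j/2}$ times a stable lattice and $\nu_1<\dots<\nu_k$.

The *slopes* of $\Lambda$ are the numbers $\nu_j$, each repeated $\operatorname{rk}(\Lambda_j/\Lambda_{j-1})$ times. We denote this multiset by $\sigma(\Lambda)$. Its sum is $\ln\det\Lambda$. An *adapted basis* is a union of orthonormal bases of the spaces spanned by the $\Lambda_j/\Lambda_{j-1}$, so each of its vectors has a slope. We write $\Lambda_{\le y}$ for the member of the chain that carries the slopes at most $y$, and we put
$$\psi_\Lambda(y)=\sum_{\mu\in\sigma(\Lambda)}(y-\mu)_+=y\operatorname{rk}\Lambda_{\le y}-\ln\det\Lambda_{\le y}.$$
We need three elementary facts.

**(F1)** *Every sublattice $M\subseteq\Lambda$ satisfies $\psi_\Lambda(y)\ge y\operatorname{rk}M-\ln\det M$.*

Indeed, let $M_j$ be the image of $M\cap\Lambda_j$ in $\Lambda_j/\Lambda_{j-1}$. The ranks of the $M_j$ add up to $\operatorname{rk}M$. Projections do not increase volumes, so $\ln\det M\ge\sum_j\ln\det M_j\ge\sum_j\nu_j\operatorname{rk}M_j$.

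**(F2)** *Multiplying each adapted coordinate of slope $\mu$ by $e^{-\mu/2}$ turns $\Lambda_{\le y}$ and $\Lambda/\Lambda_{\le y}$ into stable lattices.*

The successive quotients become stable, and the preceding computation applies with all $\nu_j=0$.

For a real matrix $X$ with singular values $s_j$, define
$$\phi(X)=\sum_j\ln(1+s_j^2)=\ln\det(\mathrm{Id}+XX^\top),\qquad\eta(X)=\sum_j\frac{s_j^2}{1+s_j^2}.$$

**(F3)** *If a linear map $X$ sends a stable lattice $\Lambda$ into a stable lattice, then $\phi(X)\ge\ln2\cdot\operatorname{rk}X$.*

To see this, let $M$ be the kernel of $X$ in $\Lambda$. The product of the nonzero $s_j^2$ equals $\det(X\Lambda)/\det(\Lambda/M)=\det(X\Lambda)\det M\ge1$. Now use $1+s_j^2\ge2s_j$.

Finally, call a random matrix $X$ *Bessel* if for all real coefficients $c_{\alpha\beta}$,
$$\mathbb E\Big(\sum_{|\alpha|=|\beta|}c_{\alpha\beta}\det X_{\alpha\beta}\Big)^2\le\sum_{|\alpha|=|\beta|}c_{\alpha\beta}^2.\tag{5}$$
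Here $\alpha$ and $\beta$ range over sets of rows and of columns, and the empty minor is 1. Submatrices of a Bessel matrix are Bessel. The next lemma is proved in the appendix.

**Lemma 8.** *Let $X$ be Bessel and let $\tilde X$ be an independent copy.*

(a) *If $Y_{jl}=\sqrt{a_jb_l}\,X_{jl}$ with $a_j,b_l\ge0$, then $\mathbb E\,\phi(Y)\le2\sqrt{\sum_ja_j\sum_lb_l}$.*

(b) $\mathbb E\,\eta(X)\le\mathbb E\operatorname{rk}(X-\tilde X)$.

The following lemma is the core of the argument. It says that cutting a lattice at a regular sublattice spreads the slopes by about one step of a centered random walk, whatever the ranks are.

**Lemma 9.** *Let $A\subsetneq B\subsetneq C$ be regular lattices in $\mathbb Z^N$ and let $0<\lambda\le\frac1{50}$. Then*
$$\sum_{\mu\in\sigma(B/A)}e^{\lambda\mu}+\sum_{\mu\in\sigma(C/B)}e^{\lambda\mu}\le e^{200\lambda^2}\sum_{\mu\in\sigma(C/A)}e^{\lambda\mu}.$$

*Proof.* Put $\Lambda=C/A$, $\Lambda'=B/A$ and $\Lambda''=C/B$. The spaces spanned by $\Lambda'$ and $\Lambda''$ are orthogonal, and their sum is $\operatorname{span}\Lambda$. Fix an adapted basis $(b_j)$ for $\Lambda'$, with slopes $\mu'_j$, and an adapted basis $(w_l)$ for $\Lambda''$, with slopes $\mu''_l$. Let $\sigma^*$ be the union of these two multisets of slopes.

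The first four steps show that for every real $y$,
$$\delta(y):=\psi_{\Lambda'}(y)+\psi_{\Lambda''}(y)-\psi_\Lambda(y)\le37K(y),\qquad K(y):=\sum_{\mu\in\sigma^*}e^{-|\mu-y|/2}.\tag{6}$$
What matters here is that slopes far from $y$ contribute very little to $K(y)$.

*Step 1: a random splitting.* Extend $(b_j)$ to an orthonormal basis of $\operatorname{span}B$, and let $\Theta$ be the matrix with these rows. Choose an information set $S$ of $B$ with probability $(\det\Theta_S)^2$. This is the determinantal measure of $\operatorname{span}B$ (see [18]). Define
$$X_{jl}=\langle b_j,P_Sw_l\rangle,$$
and regard $X$ as a map from $\operatorname{span}\Lambda''$ to $\operatorname{span}\Lambda'$.

Let $\Theta^{\alpha\beta}$ be $\Theta$ with the rows $b_j$, $j\in\alpha$, replaced in order by the vectors $w_l$, $l\in\beta$. Since $w_l$ and $P_Sw_l$ agree on $S$,
$$\det\Theta^{\alpha\beta}_S=\det X_{\alpha\beta}\cdot\det\Theta_S.$$
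The row sets of the matrices $\Theta^{\alpha\beta}$ are distinct subsets of one orthonormal system. By the Cauchy–Binet formula, their vectors of maximal minors are orthonormal. The left side of (5) equals
$$\sum_S\Big(\sum_{\alpha,\beta} c_{\alpha\beta}\det\Theta_S^{\alpha\beta}\Big)^2,$$
where $S$ runs over information sets only. It is therefore at most $\sum c_{\alpha\beta}^2$, and $X$ is Bessel.

Let $w\in\Lambda''$ be the projection of $z\in C$. Then $z-w\in\operatorname{span}B$, so $w-P_Sw=z-P_Sz$. This vector lies in $C$ by (4). Projecting it onto $A^\perp$ gives
$$w-Xw\in\Lambda\quad\text{for all }w\in\Lambda''.\tag{7}$$
Consequently, if $\tilde X$ is an independent copy of $X$, then $X-\tilde X$ maps $\Lambda''$ into $\Lambda\cap\operatorname{span}\Lambda'=\Lambda'$.

*Step 2: reduction to a determinant.* Fix $y$. For $p,q\ge0$, let $X^{p,q}$ be the submatrix of $X$ with rows $\mu'_j>y+p$ and columns $\mu''_l\le y-q$.

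Let $M$ be generated by $\Lambda'_{\le y}$ and the vectors $w-Xw$ with $w\in\Lambda''_{\le y}$. By (7), $M$ is a sublattice of $\Lambda$. The component of $w-Xw$ orthogonal to $\Lambda'_{\le y}$ is $w-X^{0,0}w$. Hence
$$\ln\det M=\ln\det\Lambda'_{\le y}+\ln\det\Lambda''_{\le y}+\phi(X^{0,0}).$$
By (F1), for every choice of $S$,
$$\delta(y)\le\phi(X^{0,0}).\tag{8}$$

*Step 3: distant blocks fluctuate in low rank.* Let $Y^{p,q}$ be obtained from $X^{p,q}$ by multiplying row $j$ by $e^{-(\mu'_j-y)/2}$ and column $l$ by $e^{-(y-\mu''_l)/2}$. By the inequality of arithmetic and geometric means,
$$2\Big(\sum_{\mu'_j>y+p}e^{-(\mu'_j-y)}\sum_{\mu''_l\le y-q}e^{-(y-\mu''_l)}\Big)^{1/2}\le e^{-(p+q)/4}K(y).$$
Lemma 8(a) therefore gives, for any $\rho>0$,
$$\mathbb E\,\phi(\rho\,Y^{p,q})\le\rho\,e^{-(p+q)/4}K(y).\tag{9}$$

By Step 1, $X^{p,q}-\tilde X^{p,q}$ maps $\Lambda''_{\le y-q}$ into $\Lambda'/\Lambda'_{\le y+p}$. After the rescaling in (F2), this map has matrix $Y^{p,q}-\tilde Y^{p,q}$. By (F3),
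$$\ln2\cdot\operatorname{rk}(X^{p,q}-\tilde X^{p,q})\le\phi(Y^{p,q}-\tilde Y^{p,q})\le\phi(\sqrt2\,Y^{p,q})+\phi(\sqrt2\,\tilde Y^{p,q}).$$
The second inequality uses $(Y-\tilde Y)(Y-\tilde Y)^\top\preceq2YY^\top+2\tilde Y\tilde Y^\top$ and the subadditivity of $\ln\det(\mathrm{Id}+\cdot)$ on positive semidefinite matrices. Combining this with (9) and Lemma 8(b), and noting that $2\sqrt2/\ln2<\frac92$, we obtain
$$\mathbb E\,\eta(X^{p,q})\le\tfrac92\,e^{-(p+q)/4}K(y).\tag{10}$$

*Step 4: interpolation from $X^{0,0}$ to $Y^{0,0}$.* Let $X(p)$ be $X^{0,0}$ with row $j$ multiplied by $e^{-\min(p,\,\mu'_j-y)/2}$. Put $\Sigma=X(p)X(p)^\top$, and let $\alpha$ be the set of rows with $\mu'_j>y+p$. For all but finitely many $p$,
$$\begin{aligned}-\frac{d}{dp}\phi(X(p))&=|\alpha|-\operatorname{tr}\big[(\mathrm{Id}+\Sigma)^{-1}\big]_{\alpha\alpha}\\&\le|\alpha|-\operatorname{tr}(\mathrm{Id}+\Sigma_{\alpha\alpha})^{-1}\\&=\eta(e^{-p/2}X^{p,0})\le\eta(X^{p,0}).\end{aligned}$$
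We used that a principal block of the inverse of a positive definite matrix dominates the inverse of that block.

For large $p$, all rows carry their final factors. We then scale the columns in the same way, with a parameter $q$. The row factors are at most 1 and cannot increase singular values, so $\phi$ now decreases at rate at most $\eta(X^{0,q})$. As a result,
$$\phi(X^{0,0})\le\phi(Y^{0,0})+\int_0^\infty\eta(X^{p,0})\,dp+\int_0^\infty\eta(X^{0,q})\,dq.$$
By (9) and (10), the right side has expectation at most $(1+18+18)K(y)$. Together with (8), this proves (6).

*Step 5: integration.* The multisets $\sigma^*$ and $\sigma(\Lambda)$ have the same size and the same sum. Hence $\delta(y)$ is unchanged if $(y-\mu)_+$ is replaced by $(\mu-y)_+$ in its definition. Since $e^{\lambda\mu}=\lambda^2\int_{\mathbb R} e^{\lambda y}(\mu-y)_+\,dy$, inequality (6) gives
$$\sum_{\mu\in\sigma^*}e^{\lambda\mu}-\sum_{\mu\in\sigma(\Lambda)}e^{\lambda\mu}=\lambda^2\int_{\mathbb R} e^{\lambda y}\delta(y)\,dy\le\frac{148\lambda^2}{1-4\lambda^2}\sum_{\mu\in\sigma^*}e^{\lambda\mu}.$$
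For $\lambda\le\frac1{50}$ we have $1-\frac{148\lambda^2}{1-4\lambda^2}\ge1-152\lambda^2\ge e^{-200\lambda^2}$, and the lemma follows. $\blacksquare$

### B. Proof of Theorem 4

Take the chain of Lemma 7. The lattice $L_0/L_N=\mathbb Z^N$ is stable, so its $N$ slopes are zero. In each round, cut every current lattice $L_j/L_k$ with $k-j\ge2$ at $L_{\lfloor(j+k)/2\rfloor}$. After $\lceil n\rceil\le2n$ rounds only the lattices $L_{i-1}/L_i$ remain, and their slopes are the numbers $\ln r_i$. By Lemma 9,
$$\frac1N\sum_{i=1}^Nr_i^\lambda\le e^{400\lambda^2n}\qquad\text{for }0<\lambda\le\tfrac1{50}.$$

Since $D_i\le N$, we may assume $0<t\le\sqrt n$. If $D_i\ge d$, then $r_i\ge2^{t\sqrt n}$. Markov's inequality with $\lambda=\frac{t\ln2}{800\sqrt n}$ gives
$$\mathbb P(D_i\ge d)\le e^{-(t\ln2)^2/1600}\le e^{-(t/60)^2},$$
which is (3).

Part (1) follows from the bound $Z(W^{(i)})\ge Z(W)^{D_i}$ of [6] (see also [5, eq. (10)]).

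For part (3), note that by (3) any set of at least $RN$ indices contains one with $\log D_i\le\frac n2+30\sqrt{n\ln(1/R)}$. For this index, (2) gives
$$-\log\mathbb P_e^{\rm SC}\le2-2D_i\log Z(W)\le D_i\big(2-2\log Z(W)\big).$$

For part (2), let $h_1,\dots,h_N$ be the columns of $G^{-1}$, and consider the transform with rows $h_N,\dots,h_1$. Its extended code at the row $h_i$ is the dual of $\widehat{\mathcal C}_i$. So this transform is regular, and (3) holds for its partial distances $D_i^\perp$.

A word $h\in h_i+\langle h_1,\dots,h_{i-1}\rangle$ of weight $D_i^\perp$ expresses $u_i$ as $h\cdot x$ plus a function of $u_1^{i-1}$. Hard decisions on the support of $h$ recover $h\cdot x$ with probability $\frac12(1+T(W)^{D_i^\perp})$. Hence $T(W^{(i)})\ge T(W)^{D_i^\perp}$. By (1), $1-Z(W^{(i)})\ge\frac12T(W)^{2D_i^\perp}$, and part (2) follows. $\blacksquare$

### C. Proof of Theorem 5

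We follow a potential through the steps of the network. The following lemma, proved in the appendix, supplies it. The variable $x$ will be an upper bound on $\log(-\log Z)$, and $s$ will be the logarithm of the support size.

**Lemma 10.** *For $n\ge2$ and real $t$ there is a function $H:\mathbb R\times[0,n]\to[0,1]$, nonincreasing in $s$ and satisfying $0\le\partial_xH\le\frac12$, with the following properties.*

(a) *If $x_1\le x_2$ and $s=\log(2^{s_1}+2^{s_2})\le n$, then*
$$H(x_1,s)+H\big(\log(2^{x_1}+2^{x_2}),s\big)\le H(x_1,s_1)+H(x_2,s_2).$$

(b) *$H(x,n)\ge\frac n{n+1}$ whenever $2^x\ge d(n,t)$.*

(c) *$H(3\log n,0)\le Q(t)+O\big(\frac{\log n}{\sqrt n}\big)$, with an absolute implied constant.*

A step $(W_1,W_2)\to(W^-,W^+)$ preserves the sum of the capacities. With the obvious abbreviations, it also satisfies the standard relations (see [1], [9])
$$Z^+=Z_1Z_2,\qquad\max(Z_1,Z_2)\le Z^-\le Z_1+Z_2-Z_1Z_2.\tag{11}$$
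By increasing $c$, we may assume that $n$ is large. In particular, $Z(W)$ and $T(W)$ exceed $2^{-n}$, and $d(n,t)\ge 2^{n/4}\ge4n$.

*1) Marking the good channels.* We mark some of the current channels and give each marked channel a label $x$. We maintain two invariants:

* An unmarked channel has $-\log Z<n$.
* A marked channel has $2^x\ge\max(-\log Z,\,n^3)$.

Initially no channel is marked. The rules for a step are as follows.

(i) If neither input is marked, then $W^-$ is unmarked. If $-\log Z^+\ge n$, we mark $W^+$ with label $3\log n$ and call the step a *birth*. Otherwise $W^+$ is unmarked.

(ii) If exactly one input is marked, with label $x$, then $W^-$ is unmarked and $W^+$ is marked with label $\log(2^x+n)$.

(iii) If both inputs are marked, with labels $x_1\le x_2$, then both outputs are marked. The label of $W^-$ is $x_1$ and that of $W^+$ is $\log(2^{x_1}+2^{x_2})$.

By (11), these rules preserve both invariants.

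Let $m$ be the number of births. It equals the final number of marked channels. The sum of $Z$ over the marked channels grows by at most $2^{-n}$ at a birth, and by (11) it does not grow at any other step. Conservation of capacity and (1) then give
$$m(1-2^{-n})\le NI(W).\tag{12}$$

*2) Bounding the potential.* Let $\Phi$ be the sum of $H(x,s)$ over the marked channels. A birth adds at most $H(3\log n,0)$ to $\Phi$. A step of type (iii) does not increase $\Phi$, by Lemma 10(a). A step of type (ii) adds at most $\frac12\log(1+n^{-2})\le n^{-2}$.

Each step increases the sum of $s$ over all channels by at least 2, and this sum never exceeds $Nn$. So there are at most $Nn/2$ steps, and at the end
$$\Phi\le mH(3\log n,0)+N/n.$$

A final channel with $Z\le2^{-d(n,t)}$ is marked and has $2^x\ge d(n,t)$. By Lemma 10(b), it contributes at least $\frac n{n+1}$ to $\Phi$. Part (1) now follows from (12) and Lemma 10(c).

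*3) The bad channels.* Direct computation gives $T^-=T_1T_2$. The usual bounds on the total variation distance between product measures give
$$\max(T_1,T_2)\le T^+\le T_1+T_2-T_1T_2.$$
Also, $1-T\le1-I$ by (1). The argument above therefore applies with $(T,1-I)$ in place of $(Z,I)$ and with the two signs exchanged.

Put $d=d(n,t)$. If $Z\ge1-2^{-d}$, then $T^2\le2^{1-d}$ by (1), and so $T\le2^{-d/4}$. We have $d/4=d(n,t-4/\sqrt n)\ge n$ and $Q(t-4/\sqrt n)\le Q(t)+2/\sqrt n$. This proves part (2). $\blacksquare$

### D. Proof of Corollary 6

Put $t_0=Q^{-1}(R/I(W))$. Take $t=t_0+c'\log n/\sqrt n$ with a sufficiently large constant $c'$. For large $n$, the bound in Theorem 5(1) is then smaller than $R$. So some information index has $Z(W^{(i)})>2^{-d(n,t)}$, and (2) gives the converse.

For polar codes we use two estimates of [3] on the Bhattacharyya process $Z_k$.

* There is a $\rho<1$ such that $\mathbb P(Z_k\le2\rho^k)\ge I(W)-O(\rho^{k/2})$ [3, Lemma 8].
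* Given $Z_k\le z$, we have $Z_n\le2^{-2^J}$ except with probability $O(\sqrt z)$, where $J$ is the number of plus steps after time $k$ [3, Lemma 6].

Choose $k=O(\log n)$ with $\rho^k\le1/n$. The Berry–Esseen theorem then gives, for bounded $t$,
$$\mathbb P\big(Z_n\le2^{-d(n,t)}\big)\ge I(W)Q(t)-O(\log n/\sqrt n).$$
Taking $t=t_0-c'\log n/\sqrt n$ with $c'$ large and using the upper bound in (2) completes the proof. $\blacksquare$

## IV. Appendix

### A. Proof of Lemma 8

(a) The determinant $\det(\mathrm{Id}+YY^\top)$ is the sum of the squares of all minors of $Y$. By (5), $\mathbb E(\det X_{\alpha\beta})^2\le1$. With $\kappa=\sum_ja_j\sum_lb_l$, we get
$$\mathbb E\det(\mathrm{Id}+YY^\top)\le\sum_{|\alpha|=|\beta|}\ \prod_{j\in\alpha}a_j\prod_{l\in\beta}b_l\le\sum_{k\ge0}\frac{\kappa^k}{k!^2}\le e^{2\sqrt\kappa}.$$
The claim follows from Jensen's inequality.

(b) Let $X$ be $a\times b$. Let $\omega(X)\in\bigwedge^b\mathbb R^{a+b}$ be the exterior product of the columns of $\left[\begin{smallmatrix}X\\\mathrm{Id}\end{smallmatrix}\right]$. Up to fixed signs, its coordinates are the minors of $X$. So (5) says that
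$$\mathbb E\langle\omega(X),\xi\rangle^2\le\|\xi\|^2\quad\text{for all }\xi.$$
The unit vector $\omega_0=\omega(0)$ satisfies $\langle\omega(X),\omega_0\rangle=1$ for every $X$.

Fix a matrix $X_0$ and let $U$ be the column space of $\left[\begin{smallmatrix}X_0\\\mathrm{Id}\end{smallmatrix}\right]$. We have the orthogonal decomposition
$$\textstyle\bigwedge^b\mathbb R^{a+b}=\bigoplus_j\ \bigwedge^{b-j}U\otimes\bigwedge^jU^\perp.$$
Let $\Pi_j$ be the projection onto the $j$-th summand, and put $\Pi_{\le k}=\sum_{j\le k}\Pi_j$.

Suppose that $\operatorname{rk}(X-X_0)\le k$. Then the column space belonging to $X$ meets $U$ in dimension at least $b-k$. Hence $\Pi_{\le k}\omega(X)=\omega(X)$, and so $\langle\omega(X),\Pi_{\le k}\omega_0\rangle=1$. Taking $\xi=\Pi_{\le k}\omega_0$ gives
$$\mathbb P\big(\operatorname{rk}(X-X_0)\le k\big)\le\|\Pi_{\le k}\omega_0\|^2.$$
Summing the complementary probabilities over $k\ge0$, we obtain
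$$\mathbb E\operatorname{rk}(X-X_0)\ge\Big\langle\omega_0,\sum_jj\,\Pi_j\,\omega_0\Big\rangle.$$

The operator $\sum_jj\Pi_j$ acts on an exterior product by projecting one factor at a time onto $U^\perp$ and adding the results. The right side is therefore the trace of the lower $b\times b$ block of the projection onto $U^\perp$. This trace is
$$b-\operatorname{tr}(\mathrm{Id}+X_0^\top X_0)^{-1}=\eta(X_0).$$
Averaging over $X_0=\tilde X$ proves the claim. $\blacksquare$

### B. Proof of Lemma 10

Let $\epsilon\in(0,1)$ be a sufficiently small absolute constant. Define
$$F_0(z)=\frac1{1+e^{-\epsilon z}},\qquad F_{k+1}(z)=\tfrac12F_k\big(z-\tfrac12\big)+\tfrac12F_k\big(z+\tfrac12\big).$$
Fix a smooth $\chi:[0,1]\to[0,1]$ that equals 0 near 0 and 1 near 1. For $u\in[0,1]$, put $F_{k+u}=F_k+\chi(u)(F_{k+1}-F_k)$. Then $F_\tau(z)$ is smooth in $(\tau,z)$, and the recursion holds for all real $\tau\ge0$. Set
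$$H(x,s)=F_{n-s}\Big(x-\theta+\frac{n-s}2\Big),\qquad\theta=\log d(n,t)-\frac{\ln n}\epsilon.$$
The recursion becomes
$$H(x,s)+H(x+1,s)=2H(x,s-1).\tag{13}$$

Property (b) holds because $F_0(\epsilon^{-1}\ln n)=\frac n{n+1}$.

For (c), note that $F_k$ is the distribution function of a logistic variable plus $k$ independent uniform $\pm\frac12$ steps. By the Berry–Esseen theorem, $F_n(z)=Q(-2z/\sqrt n)+O(1/\sqrt n)$ uniformly in $z$. Since $H(3\log n,0)=F_n(-t\sqrt n/2+O(\log n))$, property (c) follows.

We now bound the derivatives. From here on, implied constants depend only on $\chi$. The bounds $0<F_0'\le\epsilon/4$ and $|F_0''|\le\epsilon F_0'$ pass to every $F_\tau$ by averaging. Hence $F_{k+1}-F_k$ and $F'_{k+1}-F'_k$ are both $O(\epsilon)F_k'$. Writing $p=\partial_xH\in(0,\epsilon/4]$, we obtain
$$\partial_sH=-\big(\tfrac12+O(\epsilon)\big)p,\qquad\partial_xp,\ \partial_sp,\ \partial_s^2H=O(\epsilon)\,p.\tag{14}$$
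Thus $H$ decreases in $s$, and over a distance $r$ the function $p$ changes by a factor of at most $e^{O(\epsilon)r}$.

It remains to prove (a). Put $\xi=x_2-x_1$ and $x^+=x_2+\log(1+2^{-\xi})$. We must show that $\Gamma\le\Delta_1+\Delta_2$, where
$$\Gamma=H(x^+,s)-H(x_2,s),\qquad\Delta_j=H(x_j,s_j)-H(x_j,s).$$
For small $\epsilon$, (14) gives
$$\Gamma\le2^{1-\xi}p(x_2,s)\le2p(x_1,s),\qquad\Delta_j\ge\tfrac13\min(s-s_j,6)\,p(x_j,s).$$

*Case 1: $s-s_1\ge6$.* Here $\Delta_1\ge2p(x_1,s)\ge\Gamma$.

*Case 2: $s-s_1<6$ and $\xi\ge9$.* Here $s-s_2=-\log(1-2^{s_1-s})\ge2^{-6}$. Hence $\Delta_2\ge p(x_2,s)/192$, while $\Gamma\le p(x_2,s)/256$.

*Case 3: $s-s_1<6$ and $\xi<9$.* By (14), for small $\epsilon$,
$$\frac{\partial(\Gamma-\Delta_1-\Delta_2)}{\partial x_1}=\frac{p(x^+,s)}{1+2^\xi}+p(x_1,s)-p(x_1,s_1)=\Big(\frac1{1+2^\xi}+O(\epsilon)\Big)p(x_2,s)>0.$$
It therefore suffices to treat $x_1=x_2=x$. By (13), the claim then reads
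$$2H(x,s-1)\le H(x,s_1)+H(x,s_2).$$
By (14), $\partial_s^2H-\ln2\cdot\partial_sH>0$, so the function $v\mapsto H(x,\log v)$ is convex. Since $2^{s-1}$ is the midpoint of $2^{s_1}$ and $2^{s_2}$, the claim follows. $\blacksquare$
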